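\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\atanh}{atanh}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\newcommand{\e}{\mathbf e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf Sharp Worst-Case Actuator Requirements for\\
Funnel Controllers with Clipped Model Inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trakas, Mirzaeedodangeh, and Lindemann learn funnel controllers that combine a diagonal gain, nominal model inversion, and componentwise clipping. Their actuator condition excludes saturation and grows like $E\cosh^2E$ in the initial transformed error $E$. We determine how far it can be relaxed, in the worst case over plants with $n\ge2$ states and inputs. Without a bound on the condition number $\kappa$ of the nominal input matrix, it is exactly necessary for constant funnels of equal widths, once $E$ exceeds the uncertainty level. With such a bound, we find the optimal coefficient of $E\cosh^2E$ as $E\to\infty$, for every funnel. For an exactly known input matrix and equal actuator limits, this coefficient vanishes precisely when $\kappa\le(\sqrt n+1)/\sqrt{n-1}$, and for $\kappa\ge7$ it is $(1-\kappa^{-1/2})^2$ times its no-saturation value. We also give a condition for invariance of the entire funnel that is necessary and sufficient for constant funnels, apart from the case of equality. These lower bounds hold for all diagonal gains above the baseline gain, so additional data or richer diagonal parameterizations cannot overcome them.
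\end{abstract}

\section{Introduction}
Prescribed performance control (PPC)~\cite{ppc} and funnel control~\cite{survey} keep a state between time-varying bounds by means of a feedback term that diverges at those bounds. An actuator cannot follow such a term, so guarantees for a fixed funnel come with a condition on actuator size. These conditions are usually only sufficient. When one demands a large actuator, it is unclear whether the controller or its analysis is responsible.

Sufficient conditions are available for linear multivariable systems~\cite{hopfe}, uncertain nonlinear systems~\cite{mishra}, and Euler--Lagrange systems~\cite{das}. Alternatively, the funnel or the reference can be changed online~\cite{berger,fotiadis}. Dong, Guo, and Berger~\cite{dong} recently analyzed radially projected feedback and compared a sufficient input level with the exact requirement of a scalar plant. Radial projection preserves the direction of the command. Componentwise clipping does not, and this has long been known to harm inverse-based controllers for ill-conditioned plants~\cite{doyle,campo}. For a given linear plant, diagonal dominance~\cite{chu} and local sector conditions~\cite{gomes} yield certificates under active saturation, but they do not give the worst-case actuator size of a funnel controller.

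The closest work is that of Trakas, Mirzaeedodangeh, and Lindemann~\cite{src}. They learn a funnel and a state-dependent diagonal gain from demonstrations, and they assume a uniformly nonsingular nominal input matrix in place of the usual definiteness. Their objective is safety from every initial state in the funnel. Their actuator certificate~\cite[Theorem~2]{src} is semi-global and keeps saturation inactive, and they list the reduction of its conservatism as future work. We are not aware of an earlier lower bound for this controller.

In this work, we find the limit of any such reduction that uses norm bounds on the plant. We reduce the worst-case effect of clipping to a planar problem. We then realize its extremal configurations by input matrices with entrywise nonnegative inverses. For these plants, raising any diagonal gain only reinforces an outward motion, which turns the failure of one Lyapunov inequality into an escape under every diagonal gain.

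Our contributions are the following:
\begin{itemize}
\item Under the plant assumptions of~\cite{src}, the no-saturation condition is exactly necessary for constant funnels of equal widths and initial errors above the uncertainty level (Theorem~\ref{th:tight}).
\item Given a bound on the condition number, a strictly weaker closed-form condition suffices for the constant gain (Theorem~\ref{th:cert}).
\item Our main result gives matching upper and lower bounds on the leading coefficient of the required authority for large initial errors. It covers every funnel and every input-matrix uncertainty for which the condition of~\cite{src} can hold (Theorem~\ref{th:main}).
\item A condition independent of the learned gain and the initial state makes the entire funnel invariant. It can be met only below an explicit condition number and is sharp for constant funnels (Theorem~\ref{th:global}).
\end{itemize}

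\subsection{Notation}
Norms are Euclidean or spectral, $\odot$ is the entrywise product, and $\succeq,\succ$ between vectors are entrywise. The coordinate vectors are $\e_i$. We write $z^\circ:=z/\|z\|$ and $(\chi)_+:=\max\{\chi,0\}$. The map $\sat_{\bar u}$ clips the $i$-th entry of a vector to $[-\bar u_i,\bar u_i]$.

\section{Problem Formulation and Preliminaries}
This section recalls the setting of~\cite{src} and states the question that we answer.

\subsection{System model and funnel}
Let $n\ge2$ and consider:
\begin{equation}
\dot x=f(x)+G(x)u,\qquad x,u\in\mathbb R^n,\quad |u_i|\le\bar u_i .
\end{equation}
Write $\bar u=ar$, where $a:=\min_i\bar u_i>0$ is the \emph{authority}, and let $\nu:=\|r\|^2\ge n$. Equal limits correspond to $\nu=n$.

A funnel is given by positive $C^1$ functions $\rho_i$ on $[0,T]$ and consists of the states with $|x_i|<\rho_i(t)$ for all $i$. Let $\underline\rho$ and $\bar\rho$ be the minimum and maximum of $\rho_i(t)$ over $i$ and $t$, and let $\rho_0:=\min_i\rho_i(0)$.

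\subsection{Working assumption}
\begin{assumption}\label{ass}
The maps $f,G$ and their nominal models $\hat f,\hat G$ are locally Lipschitz. On a compact set containing the funnel, $\Delta_f:=f-\hat f$ and $\Delta_G:=G-\hat G$ satisfy:
\[
\|\hat f\|\le\bar F,\qquad\|\Delta_f\|\le\bar\delta_f,\qquad\|\Delta_G\|\le\bar\delta_G
\]
with $\bar F,\bar\delta_f,\bar\delta_G\ge0$, and the singular values of $\hat G$ lie in $[1,\kappa]$.
\end{assumption}

We denote this class of plants by $\mathcal C_\kappa$. The class of~\cite{src} is $\mathcal C_\infty$, with the input scaled so that its bound $\|\hat G^{-1}\|\le\underline g^{-1}$ has $\underline g=1$. To undo the scaling, replace $a$ by $\underline ga$ and $\bar\delta_G$ by $\bar\delta_G/\underline g$. Except in Theorem~\ref{th:tight}, we take $1<\kappa<\infty$. Define:
\[
F:=\bar F+\max_t\|\dot\rho(t)\|,\qquad D:=\bar\delta_f+\bar\delta_G\|\bar u\| .
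\]
Inputs and states can be relabeled independently within $\mathcal C_\kappa$, so we assume $r_1=1$.

\subsection{Preliminaries on the controller}
Let $\xi_i:=x_i/\rho_i$, $\varepsilon_i:=\atanh\xi_i$, $q_i:=\xi_i\dot\rho_i$, and $s_i:=\varepsilon_i\cosh^2(\varepsilon_i)/\rho_i$. The controller of~\cite{src} is:
\begin{equation}
u=\sat_{\bar u}\bigl(\hat G^{-1}(q-\hat f-Ks)\bigr).\label{eq:ctrl}
\end{equation}
Fix the baseline gain $k>0$, called $k_{\min}$ in~\cite{src}. A \emph{diagonal gain} is any $K=\diag(k_i(t,x))$ with $k_i\ge k$ that is continuous, and locally Lipschitz in $x$, inside the funnel. It is \emph{separable} if each $k_i$ depends only on $\xi_i$. The gains learned in~\cite{src} are separable and include $K=kI$.

Put $p:=Ks$, $b:=\hat f-q$, $z:=p+b$, and $y:=-u=\sat_{\bar u}(\hat G^{-1}z)$. Then $\|b\|\le F$ and:
\begin{equation}
\rho\odot\dot\xi=b+\Delta_f-Gy.\label{eq:loop}
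\end{equation}
Velocities are bounded. Hence a maximal solution either stays in the funnel on $[0,T]$, and we call its initial state \emph{safe}, or it reaches the boundary by time $T$, and we say that it \emph{escapes}. A bound on $\varepsilon$ implies safety.

For a separable gain we use the Lur'e-type function $W:=\sum_i\int_0^{\varepsilon_i}k_i(\tanh\tau)\,\tau\,d\tau\ge k\|\varepsilon\|^2/2$, for which:
\begin{equation}
\dot W=p^\top(b+\Delta_f-Gy).\label{eq:W}
\end{equation}
When $p,z\neq0$, we have $\|p^\circ-z^\circ\|\le2F/\|z\|$, and therefore:
\begin{equation}
\frac{\dot W}{\|p\|}\le F+\bar\delta_f+\bar\delta_G\|y\|-z^{\circ\top}\hat Gy+2\kappa F\frac{\|y\|}{\|z\|}.\label{eq:W2}
\end{equation}

\subsection{Objective}
For $E>0$, let $\bar E:=\max\{E,\bar\rho D/k\}$ and:
\[
\bar S:=\frac{k\bar E\cosh^2\bar E}{\underline\rho},\qquad S_E:=\frac{kE\cosh^2E}{\rho_0}.
\]
For $K=kI$, \cite[Theorem~2]{src} shows that all initial states with $\|\varepsilon(0)\|\le E$ are safe if:
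\begin{equation}
a\ge F+\bar S.\label{eq:base}
\end{equation}
Here the design bound on $\|\dot\rho\|$ used in~\cite{src} is replaced by its actual maximum, which the proof there permits. Since $\bar S>D$, condition \eqref{eq:base} forces $\bar\delta_G\sqrt\nu<1$.

We ask how much authority is needed for these initial states to be safe for every plant in the class. The lower bounds allow the diagonal gain to be chosen with knowledge of the true plant, the authority, and the initial state.

\begin{rem}
The sampled Lyapunov constraints of~\cite{src} only restrict the choice of the gain, so the lower bounds apply to any gain returned by the synthesis. Those constraints need not detect the failure. For a driftless plant, demonstrations resting at the corner of a constant funnel make that funnel and $K=kI$ feasible, because no sample lies inside it.
\end{rem}

\section{Planar Reduction and Plant Construction}
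We first isolate what the singular values and the clipping impose. We then build plants from planar data and solve the resulting extremal problem.

\subsection{Geometric Constraints}
\begin{lemma}\label{lem:geo}
(i) Let $M$ have singular values in $[1,\kappa]$ and let $z\ne0$. Then $g:=M^\top z^\circ$ and $h:=M^{-1}z^\circ$ satisfy:
\begin{equation}
g^\top h=1,\qquad\|g\|^2+\kappa^2\|h\|^2\le1+\kappa^2.\label{eq:gh}
\end{equation}
Any pair satisfying \eqref{eq:gh} has $1/\kappa\le\|h\|\le1$.

(ii) If $y=\sat_{\bar u}(v)\ne v$ and $d:=(v-y)^\circ$, then $d^\top y\ge a$ and $v^{\circ\top}y\ge a$.
\end{lemma}
\begin{proof}
For $\sigma>0$, the inequality $\sigma^2+\kappa^2\sigma^{-2}\le1+\kappa^2$ holds exactly when $\sigma\in[1,\kappa]$. Applying it to the eigenvalues $\sigma^2$ of $MM^\top$ gives \eqref{eq:gh}. Applying it to $\sigma=1/\|h\|\le\|g\|$ gives the bounds on $\|h\|$. For (ii), $d^\top y=\sum_i|d_i|\bar u_i\ge a$. In particular $\|y\|\ge a$, so $v^\top y=\|y\|^2+\|v-y\|\,d^\top y\ge a\|v\|$.
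\end{proof}

Part (i) is the standard step behind inequalities of Kantorovich type; see~\cite{strang} for their nonsymmetric form.

\subsection{Plant Construction}
Let $\omega:=(r_2,\dots,r_n)^\top/\sqrt{\nu-1}$, a positive unit vector.
\begin{lemma}\label{lem:H}
Let $g,h\in\mathbb R^2$ satisfy \eqref{eq:gh}, $g_1>1$, $g_2<0$, and $h\succ0$. Then:
\begin{equation}
H:=\begin{bmatrix}h_1&-(g_2/\kappa)\,\omega^\top\\ h_2\,\omega&(g_1/\kappa)I_{n-1}\end{bmatrix}\label{eq:H}
\end{equation}
is entrywise nonnegative. Its inverse has singular values in $[1,\kappa]$ and first row $(g_1,g_2\omega^\top)$.
\end{lemma}
\begin{proof}
On the plane with orthonormal basis $\e_1$, $(0,\omega)$, the matrix $H$ acts as:
\[
H_0=\begin{bmatrix}h_1&-g_2/\kappa\\h_2&g_1/\kappa\end{bmatrix}.
\]
By \eqref{eq:gh}, the singular values of $H_0$ have product $1/\kappa$, and their squares sum to at most $1+\kappa^{-2}$. Hence both lie in $[1/\kappa,1]$. On the orthogonal complement, $H$ multiplies by $g_1/\kappa$, and $1/\kappa<g_1/\kappa\le\|H_0\|\le1$. Finally, $(g_1,g_2\omega^\top)H=\e_1^\top$.
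\end{proof}

\subsection{The Planar Problem}
Let $\mathcal P$ be the set of triples $(c,g,h)\in\mathbb R\times\mathbb R^2\times\mathbb R^2$ that satisfy \eqref{eq:gh} and, with $y^0:=(c,h_2)$:
\begin{equation}
\begin{gathered}
0<c<h_1,\qquad0\le h_2\le c\sqrt{\nu-1},\\
g^\top y^0\le\bar\delta_G\|y^0\|.
\end{gathered}\label{eq:P}
\end{equation}
Such a triple describes a command $h$ whose first entry is clipped at level $c$, after which inward motion is no longer guaranteed. Define:
\[
C:=\sup\{c:(c,g,h)\in\mathcal P\}
\]
with $C:=0$ if $\mathcal P$ is empty. This constant depends only on $(\nu,\kappa,\bar\delta_G)$. It is nondecreasing in $\bar\delta_G$, and $C\le1$ by Lemma~\ref{lem:geo}. Define $\kappa_\star$ and $\kappa_1>1$ by:
\[
\kappa_\star:=\frac{\sqrt\nu+1}{\sqrt{\nu-1}},\qquad\sqrt{\kappa_1}+\frac1{\sqrt{\kappa_1}}=2+\frac1{\nu-1}.
\]
Since $\nu\ge2$, we have $\kappa_\star\le1+\sqrt2$ and $\kappa_1<7$. Both tend to $1$ as $\nu\to\infty$.

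\begin{lemma}\label{lem:C}
If $\bar\delta_G=0$, then:
\begin{equation}
C=\begin{cases}
0,&\kappa\le\kappa_\star,\\[1mm]
\sqrt{\dfrac{1+\kappa^{-2}}{2\ell^2+3\ell+\nu}},&\kappa_\star<\kappa<\kappa_1,\\[3mm]
(1-\kappa^{-1/2})^2,&\kappa\ge\kappa_1,
\end{cases}\label{eq:C}
\end{equation}
where $\ell$ is the unique root in $(\nu-1,\infty)$ of:
\[
\nu(2\ell^2+3\ell+\nu)^2=(\nu-1)(\kappa+\kappa^{-1})^2\ell^3(1+\ell).
\]
\end{lemma}
\begin{proof}
The relations $g^\top h=1$ and $g^\top y^0\le0$ exclude $h_2=0$. Write $h=c(1+\ell,\beta)$ with $\ell>0$ and $0<\beta\le\sqrt{\nu-1}$. The two relations imply $g_1c\ell\ge1$ and $-g_2\beta\ge g_1$. Hence the shortest $g$ satisfying them is $(1,-1/\beta)/(c\ell)$. Insert it in \eqref{eq:gh} and put $\theta:=1/(c\sqrt\kappa)$. We find that $c$ occurs in $\mathcal P$ if and only if $J(\theta)\le\kappa+\kappa^{-1}$, where:
\[
J(\theta):=\min_{\ell,\beta}\left[\frac{\theta^2(1+\beta^{-2})}{\ell^2}+\frac{(1+\ell)^2+\beta^2}{\theta^2}\right].
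\]
The minimum is attained. Scaling $\ell$ together with $\theta$ shows that $J$ is strictly decreasing. By the arithmetic--geometric mean inequality, $\theta^2/\ell^2+\ell^2/\theta^2\ge2$ and:
\[
\frac{\theta^2}{\beta^2\ell^2}+\frac{\beta^2}{\theta^2}+\frac{2\ell}{\theta^2}\ge\frac2\ell+\frac{2\ell}{\theta^2}\ge\frac4\theta .
\]
Equality holds throughout exactly when $\ell=\beta^2=\theta$. Thus $J(\theta)=(2+1/\theta)^2-2$ for $\theta\le\nu-1$.

For $\theta>\nu-1$, the unique unconstrained minimizer is infeasible. The objective is convex in $(\log\ell,\log\beta)$, so the minimum has $\beta^2=\nu-1$. Stationarity in $\ell$ gives:
\[
\nu\theta^4=(\nu-1)\ell^3(1+\ell),\qquad J(\theta)=\frac{2\ell^2+3\ell+\nu}{\theta^2},
\]
and $\ell$ increases from $\nu-1$ to $\infty$ with $\theta$. Therefore $J$ decreases continuously from $\infty$ to the unattained limit $2\sqrt{\nu/(\nu-1)}=\kappa_\star+\kappa_\star^{-1}$.

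If $\kappa\le\kappa_\star$, then $\mathcal P$ is empty. Otherwise $C=1/(\theta\sqrt\kappa)$, where $J(\theta)=\kappa+\kappa^{-1}$. For $\kappa\ge\kappa_1$ the solution is $1/\theta=\sqrt\kappa+1/\sqrt\kappa-2$, which gives the last case of \eqref{eq:C}. For $\kappa<\kappa_1$ it has $\theta>\nu-1$, and eliminating $\theta$ gives the middle case.
\end{proof}

\section{Theoretical Guarantees and Lower Bounds}
We begin with the class of~\cite{src}, then bound the condition number, and finally treat the entire funnel.

\subsection{Tightness of the Baseline Certificate}
\begin{theorem}\label{th:tight}
Let $E>0$ and suppose that, for some $i$:
\begin{equation}
a<\bar F-\dot\rho_i(0)\tanh E+\frac{kE\cosh^2E}{\rho_i(0)}.\label{eq:tight}
\end{equation}
Then there is a plant in $\mathcal C_\infty$, with constant $f=\hat f$ and $G=\hat G$, for which the solution from $\varepsilon(0)=E\e_i$ escapes under every diagonal gain. If all $\rho_i\equiv\rho_0$ and $E\ge\rho_0D/k$, then \eqref{eq:tight} is exactly the negation of \eqref{eq:base}.
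\end{theorem}
\begin{proof}
Relabel the states so that $i=1$. Choose $Z$ strictly between the two sides of \eqref{eq:tight}, then $\sigma\in(a/Z,1)$, and then $\beta>0$ with $\sigma^2+\beta^2<1$ and $\beta Z\le\bar u_2$. For $0<\mu\le\sqrt{1-\sigma^2-\beta^2}$, take $f=\bar F\e_1$ and:
\[
G^{-1}=\diag\left(\begin{bmatrix}\sigma&\mu\\\beta&0\end{bmatrix},I_{n-2}\right),
\]
so that $\|G^{-1}\|\le1$. With $w:=Gy$, we have $\dot x=f-w$ and:
\[
\sigma w_1+\mu w_2=y_1\le a,\qquad\beta w_1=y_2=\sat_{\bar u_2}(\beta z_1).
\]
Hence $|\dot x_1|\le\bar F+\bar u_2/\beta$, whatever $\mu$ and $K$ are. For $x_1\ge0$ we have $z_1\ge\bar F-q_1+ks_1$. This lower bound is a continuous function of $(t,x_1)$ that initially exceeds $Z$. So there is $\tau\in(0,T]$, independent of $\mu$ and $K$, such that $z_1\ge Z$ up to time $\tau$, as long as the solution exists. There $w_1\ge Z$ and $\dot x_2=-w_2\ge(\sigma Z-a)/\mu$. For $\mu<\tau(\sigma Z-a)/\bar\rho$, the solution cannot remain in the funnel until $\tau$. In the last case of the statement, $F=\bar F$ and $\bar S=S_E$.
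\end{proof}

\subsection{A Certificate with Active Saturation}
The plants above can be very ill-conditioned. Any bound on $\kappa$ leaves room for improvement.
\begin{theorem}\label{th:cert}
Consider a plant in $\mathcal C_\kappa$ with $K=kI$ and $\|\varepsilon(0)\|\le E$. If:
\begin{equation}
a>F+D+\Bigl(\sqrt{\bar S-D}-\sqrt{\bar S/\kappa}\Bigr)_+^2\label{eq:cert}
\end{equation}
then $\|\varepsilon(t)\|\le\bar E$ on $[0,T]$. The right side of \eqref{eq:cert} is strictly smaller than that of \eqref{eq:base}.
\end{theorem}
\begin{proof}
It suffices to show that $\dot W<0$ when $\|\varepsilon\|=\bar E$. There $P:=\|p\|$ satisfies $D<P\le\bar S$. Suppose that $\dot W\ge0$, and let $v:=\hat G^{-1}z$. Since $b-\hat Gy=-p+\hat G(v-y)$, \eqref{eq:W} gives $p^{\circ\top}\hat G(v-y)\ge P-D>0$. Thus $v\neq y$. With $d:=(v-y)^\circ$ and $\gamma:=\max\{1,p^{\circ\top}\hat Gd\}$, we obtain $\|v-y\|\ge(P-D)/\gamma$.

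The singular values of $\hat G^{-1}+\hat G^\top/\kappa$ have the form $1/\sigma+\sigma/\kappa$ with $\sigma\in[1,\kappa]$, so they are at most $1+1/\kappa$. Together with $\|\hat G^{-1}\|\le1$, this gives $d^\top\hat G^{-1}p^\circ\le1+(1-\gamma)/\kappa$. By Lemma~\ref{lem:geo}(ii):
\begin{align*}
a&\le d^\top y=d^\top v-\|v-y\|\\
&\le F+P+\frac P\kappa-\left(\frac{P\gamma}\kappa+\frac{P-D}\gamma\right)\\
&\le F+D+\Bigl(\sqrt{P-D}-\sqrt{P/\kappa}\Bigr)_+^2,
\end{align*}
where the last step maximizes over $\gamma\ge1$. The final expression is nondecreasing in $P$, which contradicts \eqref{eq:cert}. The comparison with \eqref{eq:base} follows from $\bar S>D$.
\end{proof}
\begin{rem}
For $D=0$, \eqref{eq:cert} reads $a>F+(1-\kappa^{-1/2})^2\bar S$. The matrix estimate in the proof is then a two-vector form of the Shisha--Mond inequality~\cite{shisha}.
\end{rem}

\subsection{The Optimal Semi-Global Coefficient}
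The main result identifies the worst-case authority as $(C+o(1))S_E$ when $E\to\infty$.
\begin{theorem}\label{th:main}
Fix a funnel, $r$, $k$, and the constants of Assumption~\ref{ass}, with $\bar\delta_G\sqrt\nu<1$.

(a) For each $c>C$ there is $E_0$ such that, if $E\ge E_0$, $a\ge cS_E$, and $K=kI$, then every initial state with $\|\varepsilon(0)\|\le E$ is safe for every plant in $\mathcal C_\kappa$.

(b) For each $c\in(0,C)$ there are constants $a_0,E_0$ and one plant in $\mathcal C_\kappa$, with $f=\hat f=0$ and constant $G,\hat G$, with the following property. For each $E\ge E_0$ there is an initial state with $\|\varepsilon(0)\|=E$ from which the solution escapes for every $a\in[a_0,cS_E]$ and every diagonal gain.
\end{theorem}
\begin{proof}
(a) \emph{A uniform margin.} Fix $c'\in(C,c)$. We claim that there is $\mu>0$ such that:
\begin{equation}
z^{\circ\top}My-\bar\delta_G\|y\|\ge\mu\|z\|,\qquad y=\sat_{ar}(M^{-1}z)\label{eq:margin}
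\end{equation}
whenever $M$ has singular values in $[1,\kappa]$ and $0<c'\|z\|\le a$. By homogeneity, take $\|z\|=1$. Nothing is clipped for $a\ge1$, so we may restrict $a$ to $[c',c'+1]$. By compactness, it suffices to show that the left side is positive.

Let $g,h$ be as in Lemma~\ref{lem:geo}. If $y=h$, the left side is at least $1-\bar\delta_G>0$. Otherwise, suppose that it is nonpositive. Use orthonormal coordinates in a plane containing $y$ and $h$, with first axis $(h-y)^\circ$ and the second axis oriented so that:
\[
y=(\alpha,h_2),\qquad h=(h_1,h_2),\qquad h_2\ge0 .
\]
Lemma~\ref{lem:geo}(ii) gives $h_1>\alpha\ge a$, and so $h_2^2\le\nu a^2-\alpha^2\le(\nu-1)\alpha^2$. Projecting $g$ onto the plane preserves $g^\top y$ and \eqref{eq:gh}. We obtain a triple in $\mathcal P$ with first entry $\alpha\ge c'>C$, a contradiction.

\emph{A shrinking ball.} Let $L:=\max_{i,t}|\dot\rho_i|/\rho_i$ and $E_t:=E-Lt$, with $E>LT$. The logarithmic derivative of $E\cosh^2E$ is $1/E+2\tanh E\ge1$, while $\rho_i(t)\ge\rho_0e^{-Lt}$. Hence, when $\|\varepsilon\|=E_t$:
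\[
k(E-LT)/\bar\rho\le k\|\varepsilon\|/\bar\rho\le\|p\|\le S_E .
\]
For large $E$ it follows that $0<c'\|z\|\le c'(S_E+F)\le a$. Combining \eqref{eq:W2}, \eqref{eq:margin}, and $\|y\|\le\|z\|$ yields:
\[
\dot W/\|p\|\le(2\kappa+1)F+\bar\delta_f-\mu(\|p\|-F)<-L\bar\rho
\]
for all large $E$, uniformly in $t$, $a$, and the plant. Since $W=k\|\varepsilon\|^2/2$, we get $\frac d{dt}\|\varepsilon\|<-L$ whenever $\|\varepsilon\|=E_t$. Thus $\|\varepsilon(t)\|\le E_t$ on $[0,T]$.

(b) \emph{Choice of a triple.} Take $(c_1,g,h)\in\mathcal P$ with $c_1>c$, and let $y^0=(c_1,h_2)$. Then $g^\top y^0\le\bar\delta_G\sqrt\nu\,c_1<c_1$, so:
\[
g_1(h_1-c_1)=1-g^\top y^0>1-c_1\ge h_1-c_1 .
\]
Hence $g_1>1$. Moreover $g_2h_2=g^\top y^0-g_1c_1<0$, so $g_2<0<h_2$.

We may assume that $h_2<c_1\sqrt{\nu-1}$. Indeed, rotate $g,h,y^0$ clockwise by a small angle and rescale $y^0$ so that its second entry again equals that of $h$. This preserves \eqref{eq:gh}, the last condition of \eqref{eq:P}, and all the strict inequalities, and it lowers the slope of $y^0$. Now choose $c_2\in(c,c_1)$ with $h_2\le c_2\sqrt{\nu-1}$.

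\emph{The plant.} Relabel the states so that $\rho_1(0)=\rho_0$. Let $\hat G=H^{-1}$ with $H$ from \eqref{eq:H}, and let $\tilde g:=g-\bar\delta_Gy^0/\|y^0\|$. Obtain $G$ by replacing the first row of $\hat G$ with $(\tilde g_1,\tilde g_2\omega^\top)$. With $f=\hat f=0$, this plant lies in $\mathcal C_\kappa$ by Lemma~\ref{lem:H}. Since $\tilde g_1>0>\tilde g_2$, $\tilde g^\top y^0\le0$, and $c_2<c_1$:
\[
\mu:=-\tilde g_1-\tilde g_2h_2/c_2>0 .
\]

\emph{Outward motion for all gains.} Let $\Omega$ be the set of $(t,x)$ in the funnel with $\xi\succ0$ and $ks_1>a/c_2$. On $\Omega$, every diagonal gain has $p\succeq0$ and $p_1>a/c_2$. Because $H$ is nonnegative and $h_2/c_2\le\sqrt{\nu-1}$, the vector $y':=\sat_{\bar u}(Hp)$ satisfies:
\[
y_1'\le a,\qquad(y_2',\dots,y_n')^\top\succeq(ah_2/c_2)\,\omega .
\]
Therefore $-(Gy')_1\ge\mu a$. Clipping is nonexpansive, so $\|y-y'\|\le\|q\|\le F$. As $\|G\|\le\kappa+1$, \eqref{eq:loop} gives $\|\rho\odot\dot\xi+Gy'\|\le(\kappa+2)F$. Also $\|Gy'\|\le(\kappa+1)\sqrt\nu\,a$. Set $a_0:=1+2(\kappa+2)F/\mu$. For $a\ge a_0$ we conclude that, on $\Omega$:
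\begin{equation}
\dot\xi_1\ge\frac{\mu a}{2\bar\rho},\qquad|\dot\xi_j|\le N\dot\xi_1\quad(j\ge2)\label{eq:cone}
\end{equation}
with a constant $N$ independent of $a$ and $K$.

\emph{Escape.} Start from $\varepsilon(0)=(E',1,\dots,1)$, where $E':=\sqrt{E^2-n+1}$. Put $\chi:=1-\tanh E'$ and $\tau:=2\bar\rho\chi/\mu$. As $E\to\infty$, the numbers $\chi$, $\tau$, and $E-E'$ tend to zero. For large $E$ we thus have $\tau<T$, $N\chi<\tanh1$, and:
\[
\frac{kE'\cosh^2E'}{\rho_1(t)}>\frac c{c_2}S_E\ge\frac a{c_2},\qquad t\in[0,\tau].
\]
The solution starts in $\Omega$. While it remains there, \eqref{eq:cone} gives $\varepsilon_1\ge E'$ and $\xi_j\ge\tanh1-N\chi>0$. Up to time $\tau$, it can therefore leave $\Omega$ only through the funnel boundary. It must do so, since otherwise $\xi_1(\tau)\ge\tanh E'+\chi=1$.
\end{proof}

\begin{rem}
Compared with \eqref{eq:base}, the optimal requirement gains the factor $C$ and replaces the smallest funnel width by the smallest initial width. For $\kappa>\kappa_\star$, Lemma~\ref{lem:C} and monotonicity in $\bar\delta_G$ give $C>0$, so the growth $Ee^{2E}$ is unavoidable.
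\end{rem}
\begin{rem}
A definiteness assumption does not help when $\bar\delta_G=0$ and $\kappa>\kappa_1$. The optimal triple in Lemma~\ref{lem:C} then has $\ell=\beta^2=\theta<\nu-1$. It needs no rotation and satisfies $h_2=-g_2/\kappa$. Hence the matrix $G$ in (b) is symmetric positive definite.
\end{rem}

\subsection{Invariance of the Entire Funnel}
For $\gamma\in[1,\kappa]$, let $\eta(\gamma):=\sqrt{1+\kappa^2-\gamma^2-\kappa^2/\gamma^2}$, and define:
\[
m:=\min_{1\le\gamma\le\kappa}\bigl\{\gamma-\sqrt{\nu-1}\,\eta(\gamma)\bigr\}.
\]
\begin{theorem}\label{th:global}
We have $m>0$ if and only if $\kappa<\kappa_\star$. Moreover:

(a) If $ma>F+D$, then every initial state in the funnel is safe for every plant in $\mathcal C_\kappa$ and every separable gain.

(b) If the funnel is constant and $ma<F+D$, then there are a plant in $\mathcal C_\kappa$ and an initial state from which the solution escapes under every diagonal gain.
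\end{theorem}
\begin{proof}
The maximum of $\eta^2/\gamma^2=(1-\gamma^{-2})(\kappa^2\gamma^{-2}-1)$ is $(\kappa-\kappa^{-1})^2/4$. Thus $m>0$ exactly when $\kappa-\kappa^{-1}<2/\sqrt{\nu-1}=\kappa_\star-\kappa_\star^{-1}$.

(a) If $\|z\|>\kappa\|\bar u\|$, then $\hat G^{-1}z$ is clipped. Take $g,h$ from Lemma~\ref{lem:geo} with $M=\hat G$, and let $\gamma:=1/\|h\|$. By \eqref{eq:gh}, $g$ has component $\gamma$ along $h^\circ$ and an orthogonal part of norm at most $\eta(\gamma)$. By Lemma~\ref{lem:geo}(ii), $y$ has component at least $a$ along $h^\circ$, and hence an orthogonal part of norm at most $a\sqrt{\nu-1}$. So $z^{\circ\top}\hat Gy=g^\top y\ge ma$, and \eqref{eq:W2} gives:
\[
\dot W/\|p\|\le F+D-ma+2\kappa F\|\bar u\|/\|z\| .
\]
Since $\|z\|\ge k\|\varepsilon\|/\bar\rho-F$, we have $\dot W<0$ outside a fixed ball in $\varepsilon$. Therefore $W$ and $\varepsilon$ stay bounded.

(b) Near $\gamma=1$, $\eta$ grows like $\sqrt{\gamma-1}$. Hence $m<1$, and the minimum is attained at some $\gamma\in(1,\kappa)$. The vectors $(\gamma,-\eta(\gamma))$ and $(1/\gamma,0)$ satisfy \eqref{eq:gh}. Rotating both counterclockwise by a small angle gives $g,h$ as in Lemma~\ref{lem:H}, with $m':=g_1+g_2\sqrt{\nu-1}$ so close to $m$ that $m'a<F+D$. Take:
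\[
\hat G=H^{-1},\quad\hat f=\bar F\e_1,\quad\Delta_f=\bar\delta_f\e_1,\quad\Delta_G=-\bar\delta_G\e_1r^{\circ\top}.
\]
Here $q=0$ and $F=\bar F$. If $x\succeq0$ and $x_1$ is close enough to $\rho_1$, then $Hz\succeq ks_1H\e_1\succeq\bar u$ for every diagonal gain. In that region, $\dot x$ is the constant vector $f-G\bar u$, whose first entry is $F+D-m'a>0$. The solution from $x_j=\rho_j/2$, $j\ge2$, and $x_1$ sufficiently close to $\rho_1$ reaches $x_1=\rho_1$ before time $T$ without leaving the region.
\end{proof}

\begin{rem}
The lower bounds concern the structure \eqref{eq:ctrl}. If clipping is replaced by the direction-preserving scaling of~\cite{campo}, a saturated input satisfies $z^{\circ\top}\hat Gy=\|\hat Gy\|\ge a$. The proof of (a) then works with $m$ replaced by $1$, for every $\kappa$. Thus $m$ measures the worst-case fraction of the authority that survives clipping.
\end{rem}

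\section{Examples}
\paragraph{An extremal plant}
Let $n=2$, $\rho_1=\rho_2\equiv1$, $k=T=1$, and $F=D=0$, with equal limits and:
\[
G=\begin{bmatrix}3&-2\sqrt3\\-2\sqrt3&7\end{bmatrix},\qquad
G^{-1}=\frac19\begin{bmatrix}7&2\sqrt3\\2\sqrt3&3\end{bmatrix}.
\]
The eigenvalues of $G$ are $1$ and $9$. It is the extremal matrix for $\kappa=9$, where $C=4/9$. For $x(0)=(0.99,0.1)$ and $E=\|\varepsilon(0)\|$, we have $s_1\approx133.0$ and $\bar S\approx133.6$. Condition \eqref{eq:base} asks for $a>133$, whereas Theorem~\ref{th:cert} certifies every $a\ge60$.

For $1\le a\le51$, every diagonal gain gives $u=(-a,-a)$ as long as $x_1\ge0.99$ and $x_2\ge0$. Then $\dot x=a(2\sqrt3-3,\,2\sqrt3-7)$, and the state reaches the boundary near $(1,0.024)$ before time $0.022$. The input $u=0$ would have kept it inside.

\paragraph{Random plants}
The loss of invariance is not confined to specially constructed matrices.
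\begin{proposition}
Let $f=\hat f=0$, and let $G=\hat G$ have independent standard normal entries. With probability tending to one as $n\to\infty$, the following holds: for every constant funnel, all equal actuator limits, and every separable gain, some solution escapes.
\end{proposition}
\begin{proof}
Let $g_i^\top$ be the rows of $G$ and $h_i$ the columns of $G^{-1}$, whose entries are almost surely nonzero. Put $\sigma_i:=\sign(h_i)$ and $Y_i:=g_i^\top\sigma_i$. Near the center of the face $x_i=\rho_i$, the entry $p_i$ diverges while the others stay bounded, so $\dot x=-aG\sigma_i$. It suffices to show that some $Y_i<0$.

Fix $N<n$. Let the columns of $B\in\mathbb R^{n\times N}$ be a uniformly chosen orthonormal basis of the orthogonal complement of $g_{N+1},\dots,g_n$. Then $B$ is Haar distributed. The matrix $Z$ with rows $g_i^\top B$, $i\le N$, is standard normal and independent of $B$. Moreover $h_i=B\zeta_i$, where $\zeta_i:=Z^{-1}\e_i$. Given $(B,Z)$, the variables $Y_1,\dots,Y_N$ are independent and normal, with means $\e_i^\top ZB^\top\sigma_i$ and variances $n-\|B^\top\sigma_i\|^2$.

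Given $Z$, we have $B^\top\sigma_i/\sqrt n\to\sqrt{2/\pi}\,\zeta_i^\circ$ in probability. Indeed, its component along $\zeta_i^\circ$ is the $\ell^1$ norm of a uniform unit vector divided by $\sqrt n$. Each orthogonal component has second moment at most $1/(n-1)$. With $\Phi$ the standard normal distribution function and $c_0:=\sqrt{2/(\pi-2)}$, bounded convergence gives:
\[
\lim_{n\to\infty}\mathbb P(Y_1,\dots,Y_N\ge0)=\mathbb E\prod_{i\le N}\Phi(c_0/\|\zeta_i\|).
\]
Now $1/\|\zeta_i\|$ is the distance from row $i$ of $Z$ to the span of the other rows. It is distributed as $|X|$ with $X$ standard normal. By H\"older's inequality, the limit is at most $\mathbb E[\Phi(c_0|X|)^N]$, which tends to zero as $N\to\infty$.
\end{proof}

\section{Conclusion}
We studied the actuator size needed by funnel controllers with clipped model inversion and diagonal gains. For constant funnels of equal widths and initial errors above the uncertainty level, the no-saturation condition of~\cite{src} cannot be weakened over its own plant class. A bound on the condition number reduces the leading term to $CS_E$, and no diagonal gain above the baseline reduces it further. Below $\kappa_\star$, a finite authority protects the entire funnel provided that $\bar\delta_G\sqrt\nu<m$. The exact requirement when both $\kappa$ and $E$ are finite remains open, as does the case of nondiagonal gains.

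\end{document}
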